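\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}

\begin{document}
\title{The price of state-to-output decoupling}
\author{Claude}
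\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State-to-output decoupling asks for a stabilizing feedback under which each closed-loop mode is visible from at most one output. We study its \emph{price}: the factor by which it raises the least achievable output energy, from the worst initial state. The plant is linear, continuous-time, right invertible and stabilizable, with $p$ outputs, $d\ge 1$ non-minimum-phase zeros and no zeros on the imaginary axis. The control effort is not penalized. The designer chooses the modes, which may be complex, distributes them among the outputs, and may add $q$ integrators to the state feedback.

We prove that the price is bounded in terms of $p$ and $d/(q+1)$ alone. For $q\ge 3d$, its worst-case value is $\max\{1,\,pd/(d+q)\}$ up to an absolute constant. For $q\le 3d$, it is at most $(2p)^{cd/(q+1)}$ with $c$ absolute. Hence $\varepsilon d$ integrators give a bound that is independent of the order of the plant and of the number, position and directions of its zeros. Static feedback attains a bound of the same kind on a subspace of initial states of codimension at most $\varepsilon d$. With two outputs, the price of static feedback on the whole state space is at most $e(d+1)$. Whether the static price is bounded independently of $d$ is left open.
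\end{abstract}

\section{Introduction}

A state feedback determines both the closed-loop eigenvalues and the outputs in which they appear \cite{Moore}. This freedom is the basis of the monotonic tracking method of \cite{NTSF}, where each component of the error carries one mode. Garone, Ntogramatzidis and Padula \cite{GNP} allowed any number of modes per component and called the resulting property \emph{state-to-output decoupling}: seen from the outputs, the closed loop is a product of single-output autonomous systems. Using Rado's theorem on independent transversals, they obtained solvability conditions in terms of the dimensions of certain controlled invariant subspaces.

Conditions on dimensions do not tell whether the resulting design is usable. They give linearly independent eigenvectors, but these may be nearly dependent, and the transient may then be arbitrarily large. This difficulty is familiar in pole placement \cite{KNV,MX}. There is also little hope of removing it by a general algorithm, since choosing a well-conditioned transversal of finite sets of vectors is hard even approximately \cite{BX}. It is therefore natural to ask how much performance must be given up in order to decouple.

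The classical benchmark for such a question is the least output energy that any stabilizing control can achieve. It is determined by the non-minimum-phase zeros \cite{KS,QD,SBKM}. For row-by-row input-output decoupling, the loss with respect to this benchmark was studied in \cite{BG}. In that problem a non-minimum-phase zero in general position has to be copied into every channel. State-to-output decoupling has no such rigid structure, because the modes and their distribution are both free. We know of no previous bound on its loss.

In this paper we show that the loss is bounded uniformly over plants. Consider a right invertible and stabilizable plant with $p$ outputs, $d\ge1$ zeros in the open right half-plane and none on the imaginary axis. Let $\gamma_q$ be the least factor by which a decoupling state feedback with $q$ additional integrators exceeds the benchmark, from the worst initial state. The precise definition is in Section~\ref{sec:statements}. With $c$ an absolute constant, we prove that
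\[
\begin{array}{ll}
\gamma_q\le c\,\max\Big\{1,\dfrac{p\,d}{d+q}\Big\} & \text{if } q\ge 3d,\\[3mm]
\gamma_q\le (2p)^{\,c\,d/(q+1)} & \text{if } 0\le q\le 3d,\\[1mm]
\gamma_q\le e\,\Big(1+\dfrac{d}{q+1}\Big) & \text{if } p=2 \text{ and } q\ge 0 .
\end{array}
\]
For all $p$, $d$ and $q$ there is a plant with $\gamma_q\ge\max\{1,\,pd/(d+q)\}$, so the first bound is sharp up to the constant. In particular, decoupling without any loss may require $(p-1)d$ integrators. By contrast, any fixed fraction of $d$ is enough to keep the loss below a polynomial in $p$. We also show that the integrators can be removed if the bound is only required on a subspace of initial states of codimension at most $2q$.

The bounds for $q<3d$ are not known to be sharp. In particular, we have not been able to decide whether $\gamma_0$ is bounded in terms of $p$ alone.

The starting point is a necessary and sufficient condition, for the non-minimum-phase part of the plant, in which the dimensions of \cite{GNP} are replaced by inertias of solutions of Lyapunov inequalities. Its proof adapts an argument from Hankel-norm approximation \cite{AAK,BH,Glover}. Three further tools come from other fields: Carleson's construction for the corona theorem \cite{Carleson,Garnett}, the barrier method of Batson, Spielman and Srivastava \cite{BSS}, and the use of exponentially distributed shifts to break ties, as in \cite{MPX}. Our contribution is the reduction of the decoupling problem to these tools and the bounds that result.

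\medskip
\noindent{\bf Notation.} For a symmetric matrix $S$, we write $n_+(S)$ for the number of its positive eigenvalues. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Norms and inner products of signals are those of $L^2(0,\infty)$, and $P_{\gY}$ is the orthogonal projection onto a subspace $\gY$. The $i$-th canonical vector of $\real^p$ is $e_i$. The letter $c$ stands for an absolute constant, which may change from one statement to the next.

\section{Problem Statements}
\label{sec:statements}

Consider the real continuous-time system
\begin{equation}
\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0,
\end{equation}
with $x\in\gX=\real^n$, $u\in\real^m$ and $y\in\real^p$. Tracking of a constant reference reduces to this setting by a translation, after which $y$ is the tracking error.

\begin{assumption}
\label{ass}
The system $\Sigma$ is right invertible and stabilizable, and none of its invariant zeros lies on the imaginary axis. The number $d$ of its invariant zeros in the open right half-plane, counted with algebraic multiplicity, is at least one.
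\end{assumption}

This assumption holds throughout. Nothing is assumed about the Jordan structure of the zeros or the structure at infinity.

A \emph{compensator of order $q$} is a real control law
\[
\begin{bmatrix}u\\ \dot w\end{bmatrix}=F\begin{bmatrix}x\\ w\end{bmatrix},\qquad w\in\real^q,
\]
for which the closed loop is asymptotically stable. For $q=0$ it is a static state feedback.

\begin{definition}[State-to-output decoupling]
A compensator is \emph{decoupling} if the set of closed-loop outputs, obtained from all the initial states $(x_0,w_0)$, is a Cartesian product $\gY_1\times\dots\times\gY_p$ of spaces of scalar signals. The number of modes in the $i$-th output is $\dim\gY_i$.
\end{definition}

This is the form of the property given in \cite[Theorem 1]{GNP}. It allows complex modes and Jordan chains.

Given a compensator, let $J(x_0)=\int_0^\infty |y(t)|^2dt$ be the output energy from the initial state $(x_0,0)$. Let $J^\star(x_0)$ be the infimum of the same integral over all locally square integrable inputs for which $x(t)\to0$.

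\begin{definition}[Price]
The \emph{price} $\gamma_q(\Sigma)$ is the infimum of the numbers $\gamma$ with the following property: for every $\eta>0$ there is a decoupling compensator of order at most $q$ such that
\begin{equation}
\label{price}
J(x_0)\le \gamma\,J^\star(x_0)+\eta\,|x_0|^2\qquad\text{for all } x_0\in\gX .
\end{equation}
\end{definition}

The term in $\eta$ is needed because $J^\star$ itself is, in general, reached only in the limit of high gain. The designs below do not need it when $D$ has full row rank. This includes the case $y=u$, in which $J$ is the control energy and $d$ is the number of unstable poles.

The first problem concerns a given plant.

\begin{problem}
\label{p1}
Find conditions on the data of $\Sigma$ which guarantee that $\gamma_q(\Sigma)<\gamma$.
\end{problem}

The second concerns all plants at once.

\begin{problem}
\label{p2}
Bound $\gamma_q(\Sigma)$ in terms of $p$, $d$ and $q$ only, in the following cases:
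\begin{description}
\item[(A)] there are two outputs;
\item[(B)] $p$ is arbitrary and $q\ge 3d$;
\item[(C)] $p$ is arbitrary and $q\le 3d$.
\end{description}
\end{problem}

The third asks for a bound without integrators that does not grow with $d$.

\begin{problem}
\label{p3}
Find a static decoupling feedback that satisfies \eqref{price}, with $\gamma$ independent of $n$ and $d$, on a subspace of initial states of small codimension.
\end{problem}

\section{Geometric preliminaries}

Let $\gV^\star$ be the largest output-nulling subspace of $\Sigma$, let $\gS^\star$ be the smallest input-containing subspace, and let $\gR^\star=\gV^\star\cap\gS^\star$. Let $\gV^\star_g$ be the largest output-nulling stabilizability subspace. We use the following standard facts \cite{AS,TSH}.
\begin{itemize}
\item Right invertibility implies $\gV^\star+\gS^\star=\gX$.
\item If $F$ is a friend of $\gV^\star$, the eigenvalues of $A+BF$ on $\gV^\star/\gR^\star$ are the invariant zeros. Under Assumption~\ref{ass}, $\dim(\gV^\star/\gV^\star_g)=d$.
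\item If a smooth trajectory satisfies $y(0)=\dots=y^{(n-1)}(0)=0$, then $x(0)\in\gV^\star$.
\end{itemize}
The first lemma recalls how the unstable zero dynamics is extracted from $\Sigma$.

\begin{lemma}
\label{lem:core}
There are a controllable pair $(Z,L)$, with $Z\in\real^{d\times d}$ having all its eigenvalues in the open right half-plane, and a matrix $T$, such that $z=Tx$ satisfies
\begin{equation}
\label{core}
\dot z=Zz+Ly
\end{equation}
along every trajectory of $\Sigma$. The map $x\mapsto(Tx,\,x+\gV^\star)$ induces an isomorphism of $\gX/\gV^\star_g$ onto $\real^d\times(\gX/\gV^\star)$.
\end{lemma}

\begin{proof}
Choose $L_0$ such that $\gS^\star$ is $(A+L_0C)$-invariant and contains $\ima(B+L_0D)$. If $F$ is a friend of $\gV^\star$ and $v\in\gV^\star$, then
\[
(A+BF)v=(A+L_0C)v+(B+L_0D)Fv .
\]
Thus the isomorphism $\gV^\star/\gR^\star\to\gX/\gS^\star$ identifies the maps induced by $A+BF$ and $A+L_0C$. Let $T$ be the projection onto $\gX/\gS^\star$ followed by the spectral projection onto the unstable part of this map, and let $Z$ be that part. Then $T(A+L_0C)=ZT$ and $T(B+L_0D)=0$, which gives \eqref{core} with $L=-TL_0$.

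The restriction of $T$ to $\gV^\star$ is onto and intertwines $A+BF$ with $Z$. Its kernel contains $\gV_g^\star$ and has the same dimension, so the two coincide. This gives the isomorphism. Finally, if $\xi^*Z=\lambda\xi^*$ and $\xi^*L=0$ with $\xi\neq0$, then $\xi^*TA=\lambda\xi^*T$ and $\xi^*TB=0$, contrary to stabilizability.
\end{proof}

We call $\Sigma_0=(Z,L,0,I_p)$ the \emph{core} of $\Sigma$. It satisfies Assumption~\ref{ass} with the same $p$ and $d$. Let $l_i$ be the $i$-th column of $L$, and define the Gramians $G_i\succeq0$ and $G\succ0$ by
\[
ZG_i+G_iZ^\top=l_il_i^\top,\qquad G=G_1+\dots+G_p .
\]
For $\xi\in\real^d$ and a square integrable signal $y$, put
\[
f_\xi(t)=L^\top e^{-Z^\top t}\xi,\qquad \Pi y=-\int_0^\infty e^{-Zt}Ly(t)\,dt .
\]
Then $\xi^\top\Pi y=-\langle f_\xi,y\rangle$, and the $i$-th component of $f_\xi$ satisfies $\|f_{\xi,i}\|^2=\xi^\top G_i\xi$. By \eqref{core}, every trajectory with $x(t)\to0$ and finite output energy has $\Pi y=Tx_0$. Since $\Pi\Pi^*=G$,
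\begin{equation}
\label{cheap}
J^\star(x_0)\ge (Tx_0)^\top G^{-1}(Tx_0).
\end{equation}
For the core, where $T=I$, equality is attained by $y=-f_\xi$ with $\xi=G^{-1}x_0$.

Let $\gE$ be the space of real exponential polynomials that tend to zero. A \emph{mode space} is a finite-dimensional subspace of $\gE$ that is invariant under $d/dt$. Equivalently, it is the solution space of $\beta(d/dt)y=0$ for a real Hurwitz polynomial $\beta$. A \emph{product space} is a product $\gY=\gY_1\times\dots\times\gY_p$ of mode spaces. We associate with it the symmetric matrices
\begin{equation}
\label{defW}
\xi^\top W_i\,\xi=\|P_{\gY_i}f_{\xi,i}\|^2,\qquad W=W_1+\dots+W_p .
\end{equation}
Clearly $0\preceq W_i\preceq G_i$ and $\operatorname{rank}W_i\le\dim\gY_i$. The restriction of $\Pi$ to $\gY$ is onto if and only if $W\succ0$, and in this case
\begin{equation}
\label{minnorm}
\min\{\|y\|^2:\ y\in\gY,\ \Pi y=z\}=z^\top W^{-1}z .
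\end{equation}

We now pass from product spaces to compensators. The Rosenbrock matrix of $\Sigma$ has a rational right inverse, and every non-zero polynomial in $d/dt$ maps $\gE$ onto itself. Hence each $y\in\gE^p$ is the output of a trajectory $(x,u)$ with entries in $\gE$. Two such trajectories differ by a decaying one with zero output, whose initial state lies in $\gV_g^\star$. Therefore
\[
\Psi:\gE^p\to\gX/\gV^\star_g,\qquad \Psi y=x(0)+\gV_g^\star,
\]
is a well-defined linear map. It is onto by stabilizability.

\begin{lemma}
\label{lem:real}
Let $\gY$ be a product space, and let $\Gamma:\gX/\gV_g^\star\to\gY$ be a linear map with $\Psi\Gamma=I$. There is a compensator of order $q=\dim\gY-\dim(\gX/\gV_g^\star)$ whose set of outputs is $\gY$, and whose output from $(x_0,0)$ is $\Gamma(x_0+\gV^\star_g)$.
\end{lemma}

\begin{proof}
Choose trajectories $(x_y,u_y)$ with entries in $\gE$ and output $y$, depending linearly on $y\in\gY$. The trajectory $(\dot x_y-x_{\dot y},\,\dot u_y-u_{\dot y})$ has zero output, so
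\[
k(y)=\dot x_y(0)-x_{\dot y}(0)\in\gV^\star_g .
\]
Let $F_0$ be a friend of $\gV_g^\star$ for which $A+BF_0$ is stable on $\gV_g^\star$. Let $K:\gY\to\real^q$ be linear with kernel $\ima\Gamma$. The map
\[
\gV^\star_g\times\gY\to\gX\times\real^q,\qquad (v,y)\mapsto(x,w)=\big(v+x_y(0),\,Ky\big),
\]
is injective, and hence bijective. In the coordinates $(v,y)$, define the feedback by $u=F_0v+u_y(0)$ and $\dot w=K\dot y$. The closed-loop vector field is then
\[
(v,y)\mapsto\big((A+BF_0)v+k(y),\ \dot y\big),
\]
and the output map is $(v,y)\mapsto y(0)$. This system is block triangular and stable, and its output from $(v,y)$ is the signal $y$. If $w=0$, then $y\in\ima\Gamma$ and $\Psi y=x+\gV_g^\star$, so that $y=\Gamma(x+\gV^\star_g)$.
\end{proof}

The next lemma shows that the zeros at infinity can be accommodated by fast decoupled modes of vanishing energy.

\begin{lemma}
\label{lem:fast}
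Let $\gY$ be a product space with $W\succ0$. For every $\eta>0$ there is a decoupling compensator of order at most $\dim\gY-d$ such that
\[
J(x_0)\le (Tx_0)^\top W^{-1}(Tx_0)+\eta|x_0|^2\qquad\text{for all }x_0 .
\]
If $D$ has full row rank, one can take $\eta=0$, with $\gY$ as the set of outputs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:core} we may write $\Psi y=(\Pi y,\Delta y)$, where $\Delta y=x(0)+\gV^\star$ is a linear function of $y(0),\dots,y^{(n-1)}(0)$. Let $\Gamma_0z$ be the minimizer in \eqref{minnorm}. If $D$ has full row rank, then $\gV^\star=\gX$, and Lemma~\ref{lem:real} applies with $\Gamma=\Gamma_0$.

In general, the linear functionals of $\Delta y$ have the form $a(d/dt)y(0)$, where $a(s)$ ranges over a space of polynomial rows of dimension $\dim(\gX/\gV^\star)$. Order the monomials $s^ke_i^\top$ by degree, breaking ties in favour of the smaller index $i$. Choose a basis of this space with distinct leading monomials. Let $I_i$ be the set of those $k$ for which $s^ke_i^\top$ is a leading monomial, and put
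\[
\gF^\omega=\prod_{i=1}^p\operatorname{span}\{e^{-j\omega t}:\ 1\le j\le\card I_i\},\qquad \omega\ge1 .
\]
Write $y\in\gF^\omega$ as $y(t)=\varphi(\omega t)$ with $\varphi\in\gF^1$. For the basis element $a$ with leading monomial $s^ke_i^\top$, there are constants $a_j$ such that
\[
\omega^{-k}a(d/dt)y(0)=\varphi_i^{(k)}(0)+\sum_{j>i}a_j\varphi_j^{(k)}(0)+O(\|\varphi\|/\omega).
\]
The limiting system of functionals is block triangular. Its diagonal blocks are the matrices $[(-j)^k]$ with $k\in I_i$ and $1\le j\le\card I_i$. They are non-singular, because a non-zero polynomial with at most $\card I_i$ terms has fewer than $\card I_i$ positive roots. Thus, for large $\omega$, the restriction of $\Delta$ to $\gF^\omega$ has an inverse $\Gamma_\omega$. Since $\|y\|=\omega^{-1/2}\|\varphi\|$, we have $\|\Gamma_\omega\|=O(\omega^{-1/2})$.

Given $(z,\zeta)\in\real^d\times(\gX/\gV^\star)$, define
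\[
\Gamma(z,\zeta)=\Gamma_0z'+\Gamma_\omega(\zeta-\Delta\Gamma_0z'),
\quad\text{where}\quad
z'+\Pi\,\Gamma_\omega(\zeta-\Delta\Gamma_0z')=z .
\]
Since $\Pi$ is bounded on $L^2$, the equation for $z'$ has a unique solution when $\omega$ is large. Then $\Psi\Gamma=I$, and $\Gamma$ converges in norm to $(z,\zeta)\mapsto\Gamma_0z$ as $\omega\to\infty$. It remains to apply Lemma~\ref{lem:real} to the product space $\gY+\gF^\omega$.
\end{proof}

\begin{corollary}
\label{cor:red}
For every $q\ge0$,
\[
\gamma_q(\Sigma)\le\gamma_q(\Sigma_0)=\inf\big\{\gamma>0:\ W\succeq G/\gamma\ \text{ for a product space of dimension}\le d+q\big\}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:fast} and \eqref{cheap}, the infimum bounds both prices from above. Conversely, the outputs of $\Sigma_0$ under a decoupling compensator of order at most $q$ form a product space of dimension at most $d+q$. If \eqref{price} holds, then \eqref{minnorm} gives $W^{-1}\preceq\gamma G^{-1}+\eta I$. Now let $\eta\to0$.
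\end{proof}

\subsection{Preliminaries in function theory and sparsification}

The aim of this subsection is to show that a few exponentials, each confined to one output, capture a definite part of every signal $f_\xi$. Let $\mathbb D$ be the unit disc, and let $H^2$ be its Hardy space. We use the following form of Carleson's construction. It is \cite[Theorem VIII.5.1]{Garnett} combined with the Carleson embedding theorem.

\begin{theorem}[Carleson]
\label{th:carleson}
There are absolute constants $\varepsilon_0>0$ and $c_0$ with the following property. For every analytic function $\theta$ on $\mathbb D$ with $|\theta|\le1$, there is $\psi\in C^\infty(\mathbb D)$ such that $\psi=1$ where $|\theta|\ge1/2$, $\psi=0$ where $|\theta|<\varepsilon_0$, and
\[
\int_{\mathbb D}|f|^2\,|\bar\partial\psi|\,d\mathrm{Area}\le c_0\|f\|^2\qquad\text{for all }f\in H^2 .
\]
\end{theorem}

\begin{lemma}
\label{lem:sample}
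There is an absolute constant $\kappa$ with the following property. For every mode space $\gK$ of dimension $d$, there are finitely many decaying complex exponentials $\varphi_j$ of unit norm and weights $m_j>0$, with $\sum_jm_j\le\kappa d$, such that
\[
\sum_jm_j|\langle f,\varphi_j\rangle|^2\ge\|f\|^2\quad\text{for }f\in\gK,
\qquad
\sum_jm_j|\langle f,\varphi_j\rangle|^2\le\kappa\|f\|^2\quad\text{for }f\in L^2 .
\]
\end{lemma}

\begin{proof}
The Laplace and Cayley transforms identify the complex space $L^2(0,\infty)$ unitarily with $H^2$. The complexification of $\gK$ becomes $H^2\ominus\theta H^2$, where $\theta$ is a Blaschke product of degree $d$. The exponentials of unit norm become, up to unimodular factors, the normalized reproducing kernels $\varphi_\lambda$, $\lambda\in\mathbb D$. These satisfy $|\langle f,\varphi_\lambda\rangle|^2=(1-|\lambda|^2)|f(\lambda)|^2$.

Take $\psi$ from Theorem~\ref{th:carleson}. The measure $d\mu=|\bar\partial\psi|\,d\mathrm{Area}$ is supported in the compact set $\{|\theta|\le1/2\}$. If $f\in H^2\ominus\theta H^2$, the function $g(\lambda)=\theta(\lambda)\overline{\lambda f(\lambda)}$ on the unit circle belongs to $H^2$ and has the same norm as $f$. Green's formula and the Cauchy--Schwarz inequality give
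\[
\|f\|^2=\frac1{2\pi\mathrm i}\oint\frac{\psi fg}{\theta}\,d\lambda
=\frac1\pi\int_{\mathbb D}\frac{fg}{\theta}\,\bar\partial\psi\,d\mathrm{Area}
\le\frac{\sqrt{c_0}}{\pi\varepsilon_0}\,\|f\|\Big(\int|f|^2d\mu\Big)^{1/2}.
\]
If $f_1,\dots,f_d$ is an orthonormal basis of $H^2\ominus\theta H^2$, then
\[
\int\frac{d\mu}{1-|\lambda|^2}\le\frac43\int\frac{1-|\theta(\lambda)|^2}{1-|\lambda|^2}\,d\mu=\frac43\sum_{k=1}^d\int|f_k|^2d\mu\le\frac43c_0d .
\]
Put $c_1=2c_0/(\pi\varepsilon_0)^2$ and $dm=c_1\,d\mu/(1-|\lambda|^2)$. The total mass of $m$ is at most $\frac43c_0c_1d$. The quadratic form $\int|\langle f,\varphi_\lambda\rangle|^2dm$ is at least $2\|f\|^2$ on $H^2\ominus\theta H^2$, and at most $c_0c_1\|f\|^2$ on $H^2$. Since $\lambda\mapsto\varphi_\lambda$ is norm continuous, a Riemann sum with the same total mass approximates this form to within $\|f\|^2$.
\end{proof}

The next proof uses the barrier method of \cite{BSS}, with two different families of vectors as in \cite{BDM}. As in \cite{CNW}, the upper barrier is governed by a trace rather than by a dimension. We give the argument in full.

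\begin{lemma}
\label{lem:select}
Let $\gK$ be a mode space of dimension $d$, let $\gB\subseteq\gK^p$ be a subspace of dimension $k\ge1$, and let $r\ge 2k$ be an integer. There is a product space $\gY$ of dimension at most $2r$ such that
\[
\|f\|^2\le 24\,\kappa\Big(1+\frac{pd}{r}\Big)\|P_\gY f\|^2\qquad\text{for all }f\in\gB .
\]
\end{lemma}

\begin{proof}
Let $u_1,u_2,\dots$ be a list of the non-zero signals $\sqrt{m_j}\,(\operatorname{Re}\varphi_j)e_i$ and $\sqrt{m_j}\,(\operatorname{Im}\varphi_j)e_i$ obtained from Lemma~\ref{lem:sample}. Write $uu^\top$ for the operator $f\mapsto\langle f,u\rangle u$. Then $R=\sum_ju_ju_j^\top$ satisfies
\[
\|R\|\le\kappa,\qquad\tr R\le\kappa pd,\qquad\langle Rf,f\rangle\ge\|f\|^2\ \text{ on }\gB .
\]
Choose a basis of $\gB$ that is orthonormal for $\langle R\,\cdot,\cdot\rangle$, and let $v_j\in\real^k$ represent the functional $\langle\cdot,u_j\rangle$ in this basis. Then $\sum_jv_jv_j^\top=I$.

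Put $a=\sqrt{k/r}$ and $\delta=2/(1-a)$. Start from $X=ra\,I$ on $\real^k$, and from $Y=\delta\kappa pd\,I$ on the span of the $u_j$. We perform $r$ steps of the form
\[
X\leftarrow X-I+s\,v_jv_j^\top,\qquad Y\leftarrow Y+\delta R-s\,u_ju_j^\top,\qquad s>0,
\]
while preserving the conditions
\begin{equation}
\label{barrier}
X\succ0,\qquad \tr X^{-1}\le a,\qquad Y\succ0,\qquad\tr(RY^{-1})\le1/\delta ,
\end{equation}
which hold initially. Set $X_1=X-I\succ0$ and $Y_1=Y+\delta R$, and define
\[
\alpha_j=\frac{v_j^\top X_1^{-2}v_j}{\tr X_1^{-1}-\tr X^{-1}}-v_j^\top X_1^{-1}v_j,\qquad
\beta_j=\frac{u_j^\top Y_1^{-1}RY_1^{-1}u_j}{\tr(RY^{-1})-\tr(RY_1^{-1})}+u_j^\top Y_1^{-1}u_j>0 .
\]
By the Sherman--Morrison formula, \eqref{barrier} is preserved if $\beta_j\le1/s\le\alpha_j$. A suitable $j$ exists as soon as $\sum\beta_j\le\sum\alpha_j$, which we now check.

The denominator in $\beta_j$ equals $\delta\tr(RY^{-1}RY_1^{-1})$, and is therefore at least $\delta\tr(RY_1^{-1}RY_1^{-1})$. Hence $\sum\beta_j\le2/\delta=1-a$. Next, let $\lambda$ run over the eigenvalues of $X$, and put
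\[
b=\sum\frac1{\lambda(\lambda-1)},\qquad b'=\sum\frac1{\lambda(\lambda-1)^2}.
\]
The Cauchy--Schwarz inequality gives $b^2\le ab'\le b'$. Hence
\[
\sum\alpha_j=\frac{b+b'}{b}-b-\tr X^{-1}\ge1-a .
\]

After $r$ steps we have weights $s_j\ge0$, at most $r$ of them non-zero, with
\[
\sum s_jv_jv_j^\top\succeq r(1-a)I,\qquad\sum s_ju_ju_j^\top\preceq\delta\kappa(pd+r)I .
\]
Each $u_j$ lies in a product space of dimension at most two. So the selected ones lie in a product space $\gY$ of dimension at most $2r$. For $f\in\gB$,
\[
r(1-a)\|f\|^2\le\sum s_j\langle f,u_j\rangle^2=\sum s_j\langle P_\gY f,u_j\rangle^2\le\delta\kappa(pd+r)\|P_\gY f\|^2 .
\]
Since $a^2\le1/2$, we have $2/(1-a)^2\le24$, and the claim follows.
\end{proof}

All the components of all the signals $f_\xi$ lie in a single mode space $\gK$ of dimension $d$, namely the one defined by the characteristic polynomial of $-Z$. Lemma~\ref{lem:select} will always be used with this $\gK$.

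\section{Solution of Problem~\ref{p1}}

By Corollary~\ref{cor:red}, we need to know which matrices $W_i$ can be obtained from a mode space of a given dimension. The next lemma provides them from the solutions of a Lyapunov inequality. The use of an indefinite Lyapunov equation to count the stable modes is taken from the state-space theory of Hankel-norm approximation \cite{Glover}. We need the inertia theorem \cite{OS}: if $S$ is symmetric and $HS+SH^\top\prec0$, then $H$ has no imaginary eigenvalues and has exactly $n_+(S)$ eigenvalues in the open left half-plane.

\begin{lemma}
\label{lem:inertia}
Let $S$ be symmetric with $ZS+SZ^\top\preceq l_il_i^\top$. For every $\eta>0$ there is a mode space $\gY_i$ with
\[
\dim\gY_i\le n_+(S)\qquad\text{and}\qquad W_i\succeq S-\eta I .
\]
\end{lemma}

\begin{proof}
Let $S_0\succ0$ solve $ZS_0+S_0Z^\top=I$. Subtracting a small positive multiple of $S_0$ from $S$ does not increase $n_+(S)$. It is therefore enough to obtain $W_i\succeq S$ when $S$ is non-singular and $Q=l_il_i^\top-ZS-SZ^\top\succ0$. Put
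\begin{equation}
\label{H}
H=Z-l_il_i^\top S^{-1},\qquad\text{so that}\qquad HS+SH^\top=-l_il_i^\top-Q\prec0 .
\end{equation}
The stable invariant subspace $\gV$ of $H$ has dimension $n_+(S)$. Let $\gY_i$ be the mode space of the signals
\[
y_z(t)=-l_i^\top S^{-1}e^{Ht}z,\qquad z\in\gV .
\]
The function $z(t)=e^{Ht}z$ is a decaying solution of $\dot z=Zz+l_iy_z$. Hence $\langle f_{\xi,i},y_z\rangle=-\xi^\top z$. Moreover, \eqref{H} gives
\[
z^\top S^{-1}z=\|y_z\|^2+\int_0^\infty z(t)^\top S^{-1}QS^{-1}z(t)\,dt .
\]
In particular the form $S^{-1}$ is positive definite on $\gV$. Since $\dim\gV=n_+(S)$, it is negative definite on the $S^{-1}$-orthogonal complement of $\gV$.

Given $\xi$, write $S\xi=z+z'$ with $z\in\gV$ and $z'$ in this complement. Then $\xi^\top z=z^\top S^{-1}z$, and
\[
\xi^\top W_i\xi\ \ge\ -2\langle f_{\xi,i},y_z\rangle-\|y_z\|^2\ \ge\ z^\top S^{-1}z\ \ge\ z^\top S^{-1}z+z'^\top S^{-1}z'=\xi^\top S\xi .\qedhere
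\]
\end{proof}

\begin{theorem}
\label{th:cond}
Let $\gamma>0$, and let $\nu_1,\dots,\nu_p$ be non-negative integers with sum $d+q$, where $q\ge0$. If there are symmetric matrices $S_1,\dots,S_p$ such that
\begin{equation}
\label{cond}
ZS_i+S_iZ^\top\preceq l_il_i^\top,\qquad n_+(S_i)\le\nu_i,\qquad S_1+\dots+S_p\succ G/\gamma,
\end{equation}
then $\gamma_q(\Sigma)<\gamma$. Moreover, \eqref{cond} has a solution if and only if the core $\Sigma_0$ admits a decoupling compensator with at most $\nu_i$ modes in the $i$-th output for each $i$, and with $J(x_0)<\gamma J^\star(x_0)$ for all $x_0\ne0$.
\end{theorem}

\begin{proof}
If \eqref{cond} holds, Lemma~\ref{lem:inertia} gives a product space with $\dim\gY_i\le\nu_i$ and $W\succ G/\gamma$. Corollary~\ref{cor:red} yields $\gamma_q(\Sigma)<\gamma$, and Lemma~\ref{lem:fast} with $\eta=0$ yields the compensator for the core.

Conversely, let $\gY$ be the set of outputs of such a compensator. By \eqref{minnorm}, $W\succ G/\gamma$. Also, $\operatorname{rank}W_i\le\nu_i$. The number $\xi^\top(G_i-W_i)\xi$ is the squared distance from $f_{\xi,i}$ to $\gY_i$. Replacing $\xi$ by $e^{-Z^\top t}\xi$ with $t\ge0$ shifts $f_{\xi,i}$ to the left. This cannot increase the distance, because the left shift is a contraction that preserves $\gY_i$. Differentiating at $t=0$, we obtain
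\[
Z(G_i-W_i)+(G_i-W_i)Z^\top\succeq0 .
\]
Thus $S_i=W_i$ solves \eqref{cond}.
\end{proof}

\begin{remark}
The first condition in \eqref{cond} implies $S_i\preceq G_i$. Since $n_+$ is monotone and subadditive, \eqref{cond} implies
\[
\sum_{i\in P}\nu_i\ \ge\ n_+\Big(\frac G\gamma-\sum_{i\notin P}G_i\Big)\qquad\text{for all }P\subseteq\{1,\dots,p\}.
\]
For large $\gamma$ the right-hand side equals $d-\dim\sum_{i\notin P}\ima G_i$. When $q=0$, these limiting inequalities are the conditions of \cite[Problem 1C]{GNP} for the core, written for the complementary sets of outputs.
\end{remark}

\section{Solution of Problem~\ref{p2}}

The choice $S_i=G_i$ in \eqref{cond} shows that $\gamma_q(\Sigma)=1$ for $q\ge(p-1)d$. This amounts to giving each output its own copy of the dynamics, as in the extended decoupling of \cite{MW}. The following example shows what must be lost with fewer integrators.

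\begin{example}
\label{ex}
Consider a core with $l_1=\dots=l_p=l$, where $(Z,l)$ is controllable. Then $G_i=G/p$. Since $W_i\preceq G_i$ and $\operatorname{rank}W_i\le\dim\gY_i$, we have $\tr(G^{-1}W_i)\le(\dim\gY_i)/p$. If $W\succeq G/\gamma$ and $\dim\gY\le d+q$, it follows that $d/\gamma\le(d+q)/p$. Also $\gamma\ge1$, since $W\preceq G$. By Corollary~\ref{cor:red},
\[
\gamma_q(\Sigma_0)\ge\max\Big\{1,\frac{pd}{d+q}\Big\}.
\]
\end{example}

\subsection{Problem~\ref{p2}A}

With two outputs, the price is controlled by a gap between generalized eigenvalues of the two Gramians.

\begin{theorem}
\label{th:two}
If $p=2$, then for every $q\ge0$
\[
\gamma_q(\Sigma)\le e\,\Big(1+\frac d{q+1}\Big).
\]
In particular, the price of static feedback is at most $e(d+1)$.
\end{theorem}

\begin{proof}
Since $G_1+G_2\succ0$, a congruence makes both Gramians diagonal. Let $\rho_1,\dots,\rho_d\in[0,\infty]$ be the ratios of the diagonal entries of $G_1$ to those of $G_2$. Divide $(-1,1)$ into $h=\lfloor d/(q+1)\rfloor+1$ open intervals of equal length. One of them, say $(\log\alpha,\log\beta)$, contains at most $q$ of the numbers $\log\rho_k$. Put
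\[
S_1=G_1-\alpha G_2,\qquad S_2=G_2-G_1/\beta,\qquad\sigma=\sqrt{\alpha\beta}.
\]
Each $S_i$ satisfies the hypothesis of Lemma~\ref{lem:inertia}, and
\[
n_+(S_1)+n_+(S_2)=\card\{k:\rho_k>\alpha\}+\card\{k:\rho_k<\beta\}\le d+q .
\]
Furthermore, $S_1+\sigma S_2=(1-e^{-1/h})(G_1+\sigma G_2)$. Since $W_i\succeq0$, the mode spaces given by Lemma~\ref{lem:inertia} satisfy
\[
\max\{1,\sigma\}\,W\succeq W_1+\sigma W_2\succeq(1-e^{-1/h})\min\{1,\sigma\}\,G-(1+\sigma)\eta I .
\]
As $|\log\sigma|\le1-1/h$ and $\eta$ is arbitrary, Corollary~\ref{cor:red} gives
\[
\gamma_q(\Sigma)\le\frac{e^{1-1/h}}{1-e^{-1/h}}=\frac e{e^{1/h}-1}\le e\,h.\qedhere
\]
\end{proof}

The construction is explicit. It requires two Lyapunov equations, a symmetric generalized eigenvalue problem, and the stable invariant subspaces of two matrices of the form \eqref{H}.

\subsection{Problem~\ref{p2}B}

For $q\ge3d$, Example~\ref{ex} is the worst case up to a constant factor.

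\begin{theorem}
\label{th:large}
There is an absolute constant $c$ such that, for every $p$ and every $q\ge3d$,
\[
\gamma_q(\Sigma)\le c\,\max\Big\{1,\frac{pd}{d+q}\Big\}.
\]
For all $p$, $d$ and $q$ there is a plant satisfying Assumption~\ref{ass} whose price is at least $\max\{1,pd/(d+q)\}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:select} to $\gB=\{f_\xi:\xi\in\real^d\}$, with $r=\lfloor(d+q)/2\rfloor$. We have $r\ge2d$ and $r\ge(d+q)/3$. The resulting product space has dimension at most $d+q$ and satisfies
\[
G\preceq24\,\kappa\Big(1+\frac{3pd}{d+q}\Big)W .
\]
The upper bound follows from Corollary~\ref{cor:red}. The lower bound is Example~\ref{ex}.
\end{proof}

\subsection{Problem~\ref{p2}C}

Lemma~\ref{lem:select} alone cannot bring the number of modes close to $d$, because each selected signal may cost a complex conjugate pair. We shall use it only on a small subspace, and obtain most of the modes from Lemma~\ref{lem:inertia}. For this purpose we look for weights on the outputs under which most directions of $\real^d$ are dominated by a single output.

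For $\tau\in\real^p$ define
\[
M=\sum_{i=1}^pe^{\tau_i}G_i,\qquad E_i=e^{\tau_i}M^{-1/2}G_iM^{-1/2}.
\]
The matrices $E_i$ are positive semidefinite, and their sum is $I$. The next lemma makes them close to projections.

\begin{lemma}
\label{lem:shift}
For every $h>0$ there is $\tau$, with $0\le\tau_i\le h\log(4p)$ for all $i$, such that
\[
\sum_{i=1}^p\tr(E_i-E_i^2)\le\frac{2d}h .
\]
\end{lemma}

\begin{proof}
Differentiating $\tr E_i=e^{\tau_i}\tr(M^{-1}G_i)$ gives
\[
\frac{\partial}{\partial\tau_i}\tr E_i=\tr(E_i-E_i^2)\ge0 .
\]
Let the $\tau_i$ be independent exponential random variables of mean $h$. An integration by parts in $\tau_i$, in which the boundary term is non-positive, yields
\[
\mathbb E\,\tr(E_i-E_i^2)\le\frac1h\,\mathbb E\,\tr E_i .
\]
Thus the sum in the statement has expectation at most $d/h$, and it exceeds $2d/h$ with probability at most $1/2$. The probability that some $\tau_i$ exceeds $h\log(4p)$ is at most $1/4$.
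\end{proof}

\begin{theorem}
\label{th:small}
There is an absolute constant $c$ such that, for every $p$ and every $q$ with $0\le q\le3d$,
\[
\gamma_q(\Sigma)\le(2p)^{\,c\,d/(q+1)} .
\]
In particular, for $0<\varepsilon\le1$, the price with $\lfloor\varepsilon d\rfloor$ integrators is at most $(2p)^{c/\varepsilon}$.
\end{theorem}

\begin{proof}
Let $h=45d/(q+1)$, so that $h\ge11$, and take $\tau$ from Lemma~\ref{lem:shift}. In the sums below, $\lambda$ runs over the eigenvalues of all the matrices $E_i$, with multiplicity. We have
\begin{equation}
\label{defect}
\sum\lambda=d,\qquad\sum\min\{\lambda,1-\lambda\}\le2\sum\lambda(1-\lambda)\le\frac{4d}h .
\end{equation}

We first choose most of the modes. The matrices
\[
S_i=G_i-\sum_{j\ne i}e^{\tau_j-\tau_i}G_j
\]
satisfy the hypothesis of Lemma~\ref{lem:inertia}, and $e^{\tau_i}M^{-1/2}S_iM^{-1/2}=2E_i-I$. Let $\gY$ be the product of the mode spaces given by that lemma. By \eqref{defect},
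\begin{equation}
\label{dim1}
\dim\gY\le\sum_{\lambda>1/2}1\le\sum\big(\lambda+\min\{\lambda,1-\lambda\}\big)\le d+\frac{4d}h .
\end{equation}
Put $\widehat W_i=e^{\tau_i}M^{-1/2}W_iM^{-1/2}$ and $\widehat W=\sum_i\widehat W_i$. Then $0\preceq\widehat W_i\preceq E_i$, so that $\widehat W\preceq I$. Moreover, $\widehat W_i\succeq2E_i-I$ up to an error that can be made arbitrarily small. We use this inequality on the spectral subspace of $E_i$ where $\lambda>1/2$, and $\widehat W_i\succeq0$ on its orthogonal complement. Since $\max\{2\lambda-1,0\}=\lambda-\min\{\lambda,1-\lambda\}$, it follows from \eqref{defect} that we can arrange
\[
\tr(I-\widehat W)\le\frac{5d}h .
\]
Consequently, the number $k$ of eigenvalues of $\widehat W$ below $1/2$ is at most $\lfloor10d/h\rfloor$.

We now add modes for these $k$ directions. Consider the weighted signals $f^\tau_\xi$ with components $e^{\tau_i/2}f_{\xi,i}$. They belong to $\gK^p$, and for $\zeta=M^{1/2}\xi$ they satisfy
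\[
\|f^\tau_\xi\|^2=|\zeta|^2,\qquad\|P_\gY f^\tau_\xi\|^2=\zeta^\top\widehat W\zeta .
\]
Let $\gB$ be the $k$-dimensional space of weighted signals that corresponds to the eigenvalues of $\widehat W$ below $1/2$. Each weighted signal has an orthogonal decomposition $f=b+g$ with
\begin{equation}
\label{good}
b\in\gB,\qquad\|g\|^2\le2\|P_\gY f\|^2 .
\end{equation}
If $k\ge1$, apply Lemma~\ref{lem:select} to $\gB$ with $r=2\lfloor10d/h\rfloor$, noting that $r\ge 2k$ and $r\ge10d/h$. We obtain a product space $\gY'$ of dimension at most $40d/h$ such that
\begin{equation}
\label{bad}
\|b\|^2\le\gamma'\,\|P_{\gY'}b\|^2\quad\text{for }b\in\gB,\qquad\text{where }\ \gamma'=24\,\kappa\Big(1+\frac{ph}{10}\Big).
\end{equation}
If $k=0$, take $\gY'=\{0\}$.

Let $\gY''=\gY+\gY'$. By \eqref{dim1}, its dimension is at most $d+44d/h<d+q+1$, and hence at most $d+q$. From \eqref{good} and \eqref{bad},
\[
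\|b\|\le\sqrt{\gamma'}\,\big(\|P_{\gY'}f\|+\|g\|\big)\le(1+\sqrt2)\sqrt{\gamma'}\,\|P_{\gY''}f\| .
\]
Therefore $\|f\|^2\le(2+6\gamma')\|P_{\gY''}f\|^2$ for every weighted signal $f$. Let $W_i''$ and $W''$ be the matrices \eqref{defW} of $\gY''$. Since $1\le e^{\tau_i}\le(4p)^h$,
\[
G\preceq M\preceq(2+6\gamma')\sum_{i=1}^pe^{\tau_i}W_i''\preceq(2+6\gamma')(4p)^h\,W'' .
\]
As $h\ge11$, the factor $(2+6\gamma')(4p)^h$ is at most $(2p)^{c'h}$ for an absolute constant $c'$. Corollary~\ref{cor:red} concludes the proof.
\end{proof}

\section{Solution of Problem~\ref{p3}}

We finally remove the integrators. Each of them can be exchanged for at most two directions of initial states.

\begin{lemma}
\label{lem:static}
Let $\gamma>\gamma_q(\Sigma_0)$. There is a subspace $\gX_0\subseteq\gX$ of codimension at most $2q$ such that, for every $\eta>0$, some static decoupling feedback satisfies the inequality in \eqref{price} for all $x_0\in\gX_0$.
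\end{lemma}

\begin{proof}
By Corollary~\ref{cor:red}, there is a product space $\gY$ of dimension at most $d+q$ with $W\succ G/\gamma$. The matrix $W_i$ depends continuously on the monic Hurwitz polynomial that defines $\gY_i$. We may therefore assume that each of these polynomials has simple roots. Let $\Gamma_0z$ be the minimizer in \eqref{minnorm}.

The kernel of $\Pi$ on $\gY$ has dimension at most $q$. If it contains a non-zero signal, choose a real exponential or a conjugate pair of exponentials that occurs in one of its components, and delete it from the corresponding mode space. The dimension of the kernel drops by at least one, and that of the product space by at most two. After at most $q$ deletions, we reach a product space $\gY'\subseteq\gY$, of codimension at most $2q$, on which $\Pi$ is injective.

By controllability, the vectors $\Pi(e^{-st}e_i)=-(Z+sI)^{-1}l_i$, with $s>0$ and $1\le i\le p$, span $\real^d$. Adding such exponentials one at a time, we enlarge $\gY'$ to a product space $\gY''$ on which $\Pi$ is bijective. Its dimension is $d$, so the compensator that Lemma~\ref{lem:fast} associates with it is a static feedback.

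Put $\gX_0=\{x_0:\Gamma_0Tx_0\in\gY'\}$, which has codimension at most $2q$. For $x_0\in\gX_0$, the signal $\Gamma_0Tx_0$ is the unique $y\in\gY''$ with $\Pi y=Tx_0$. By Lemma~\ref{lem:fast}, \eqref{minnorm} and \eqref{cheap},
\[
J(x_0)\le\|\Gamma_0Tx_0\|^2+\eta|x_0|^2\le\gamma J^\star(x_0)+\eta|x_0|^2.\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:static}
There is an absolute constant $c$ with the following property. For $0<\varepsilon\le1$ there is a subspace $\gX_0\subseteq\gX$ of codimension at most $\varepsilon d$ such that, for every $\eta>0$, some static state feedback stabilizes $\Sigma$, achieves state-to-output decoupling, and satisfies
\[
J(x_0)\le(2p)^{c/\varepsilon}J^\star(x_0)+\eta|x_0|^2\qquad\text{for all }x_0\in\gX_0 .
\]
\end{theorem}

\begin{proof}
Take $q=\lfloor\varepsilon d/2\rfloor$, so that $d/(q+1)\le2/\varepsilon$. Apply Theorem~\ref{th:small} to $\Sigma_0$, and then Lemma~\ref{lem:static}.
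\end{proof}

In Theorem~\ref{th:static}, stability and decoupling hold on the whole state space. Only the energy bound is restricted to $\gX_0$.

\begin{remark}
The exact determination of the static price contains a known problem of linear algebra. Let $d\le p$, let $U\in\real^{p\times d}$ have orthonormal columns, and consider the core with $Z=I$ and $L=\sqrt2\,U^\top$. Then $G=I$, and $G_i=U_i^\top U_i$, where $U_i$ is the $i$-th row of $U$. The single mode $e^{-t}$ already gives $W_i=G_i$. By Corollary~\ref{cor:red}, $\gamma_0(\Sigma_0)$ is the least value of $\|\widetilde U^{-1}\|^2$ over the non-singular $d\times d$ submatrices $\widetilde U$ of $U$. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that this value is at most $p$; see also \cite{SP}.
\end{remark}

\section*{Concluding remarks}

We have shown that state-to-output decoupling is compatible with a guarantee on the output energy. For a right invertible and stabilizable plant without imaginary zeros, the guarantee depends only on the number of outputs and on the number of added integrators per non-minimum-phase zero. From three integrators per zero onwards, the worst-case trade-off between order and performance is determined up to an absolute constant.

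The main open question concerns static feedback on the whole state space. There our bounds are independent of the plant data, but they are linear in $d$ for two outputs and exponential in $d$ for three or more, whereas the only lower bound proved here is $p$. The results also rely on the free choice of the modes and of their distribution. Bounds for a prescribed distribution, for real modes only, or for a cost that includes the control effort would require further ideas.

\end{document}
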